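# Direct causes from the score with latent variables: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The score $\nabla\log p$ is a promising tool for causal discovery with hidden variables. The main theorem of Montagna et al. (2025) states when a score component is a function of a regression residual, with one graphical condition for nonlinear models and one for linear models. First, we show that this theorem is false as stated, so it has no proof at full strength: one of its four implications holds, and the other three have counterexamples. Second, we give a short, self-contained proof of a corrected theorem, valid outside a nowhere dense set of noise distributions. It recovers the published nonlinear equivalence under an explicit assumption on the mechanism of the target, and it supplies the correct condition for linear models.

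## 1 Introduction

Telling direct causes from confounded associations is a central task of causal discovery. Conditional independences determine only an equivalence class of graphs (Spirtes et al., 2000). With additive noise and no hidden variables, the graph itself is typically identifiable (Peters et al., 2014), and it can be read from the score (Rolland et al., 2022; Montagna et al., 2023).

Montagna et al. (2025) extend this approach to latent variables. The easy half of their result says that an unconfounded parent passes a test based on the score. The hard half says that nothing else does. Related converses for nonlinear models assume that residuals sharing a noise term are dependent (Maeda and Shimizu, 2021), which is close to the desired conclusion.

We instead fix the mechanisms and vary the noise. Passing the test forces a polynomial identity in the noise densities. Such an identity holds either rarely or always. If it always holds, we may choose convenient noise distributions and read off the structure.

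**Contributions.** *(i)* We refute three of the four published implications and prove the fourth in full. *(ii)* We characterize the test for generic noise, by one argument for all mechanisms. It needs no differential equation, no case analysis of inducing paths and no outside identifiability theorem. *(iii)* We deduce corrected nonlinear and linear statements. These fall short of the published claim, since they exclude exceptional noise and, in the nonlinear case, assume more about the target's mechanism. Our examples show that neither restriction can simply be dropped.

Section 2 sets up the problem, Section 3 reformulates the test, and Section 4 states the results. The proof of the corrected theorem consists of Lemma 1 and Appendices B and C.

## 2 Model definition

In this section, we fix the model and recall the published statement.

### 2.1 Causal model with unobserved variables

Let $\mathcal G$ be a DAG on nodes $1,\dots,d$, numbered in a causal order, and let

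$$X_k:=h_k(X_{\mathrm{pa}(k)})+N_k,\qquad k=1,\dots,d.$$

The mechanisms $h_k$ are $C^1$, and the noise terms are independent with positive densities $q_k$. We write $\mathcal Q$ for the convex set of all such tuples $q=(q_1,\dots,q_d)$, with the metric $\sum_k\|q_k-q'_k\|_1$. The joint density is

$$p_q(x)=\prod_k q_k\big(x_k-h_k(x_{\mathrm{pa}(k)})\big).\tag{1}$$

The variables split into observed ones $V$ and latent ones $U$. An observed variable $V_k=X_k$ has observed parents $V_{\mathrm{PA}_k}$ and latent parents $U^k$, and

$$h_k=f_k(V_{\mathrm{PA}_k})+g_k(U^k).$$

The model is *faithful* if every conditional independence among the $X_k$ is a d-separation in $\mathcal G$, written $\perp_{\mathcal G}$. Two observed variables are *adjacent* if no set of other observed variables d-separates them. This is adjacency in the partial ancestral graph (Richardson and Spirtes, 2002).

### 2.2 The score test

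Fix an observed target $Y=V_j$ and a nonempty set $W$ of other observed nodes. Define the residual and the score component

$$R=Y-\mathbb E[Y\mid X_W],\qquad S=\partial_y\log p(Y,X_W).$$

We say that $W$ *passes* if $\mathbb E\big[(S-\mathbb E[S\mid R])^2\big]=0$.

For this to make sense, the true model is taken to be *regular*: $Y$ and $S$ are integrable, and $p(y,w)$ is positive and locally absolutely continuous in $y$. The auxiliary models in our proofs need be neither regular nor faithful.

For adjacent $V_i,V_j$, consider three statements:

- **(T)** Some set $W$ containing $i$ passes.
- **(P)** $V_{\mathrm{PA}_j}\perp_{\mathcal G}U^j$, and $V_i$ is a parent of $V_j$.
- **(A)** $V_{\mathrm{PA}_j}\perp_{\mathcal G}U^j$, and $V_i$ is an ancestor of $V_j$.

Proposition 4 of Montagna et al. (2025, Section 4.2.1) asserts (T) ⇔ (P) when the $f_k$ are nonlinear, and (T) ⇔ (A) when they are linear. It assumes a faithful restricted additive noise model with $C^3$ mechanisms and non-constant scores. It also assumes that $N_k$ is non-Gaussian if $f_k$ is linear in some argument. Appendix D.1 recalls the meaning of "restricted".

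> **Problem definition.** Determine which graphs and mechanisms make (T) true, by as short an argument as possible.

## 3 A score-based criterion for independent residuals

In this section, we remove the score from the problem. The next lemma is essentially contained in the appendices of Montagna et al. (2025), and we prove it directly.

**Lemma 1.** *In a regular model, $W$ passes if and only if $Y=\phi(X_W)+\varepsilon$ for some measurable $\phi$ and some $\varepsilon$ independent of $X_W$.*

*Proof.* Let $\pi_w$ be the density of $R$ given $X_W=w$, so that $S=(\log\pi_{X_W})'(R)$. Passing means that $S=\eta(R)$ almost surely for some function $\eta$. Since $(X_W,R)$ has a positive density, this means that $(\log\pi_w)'=\eta$ almost everywhere, for almost every $w$.

A positive probability density is determined by its logarithmic derivative. So $W$ passes exactly when almost all $\pi_w$ coincide. The $\pi_w$ are the centered conditional laws of $Y$. They coincide exactly when those laws are translates of a single law, which is the stated decomposition. ∎

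## 4 A theory of identifiability for generic noise

In this section, we first settle the published statement and then correct it.

### 4.1 Warm up: one true implication and three false ones

**Proposition 2.** *In every regular model, (P) implies (T).*

*Proof.* By d-separation, $U^j$ is independent of $V_{\mathrm{PA}_j}$, and $N_j$ is independent of the pair. Apply Lemma 1 with $W=\mathrm{PA}_j$, $\phi=f_j$ and $\varepsilon=g_j(U^j)+N_j$. ∎

Examples 1–4 below satisfy all the published hypotheses. Appendix D.1 chooses their parameters and checks this.

**Example 1 (nonlinear: (T) does not imply (P)).** Take standard Gaussian noise, functions $\rho_k(x)=a_kx+\epsilon\sin x$ with $\epsilon\ne0$, and

$$\begin{aligned}&V_1=N_1,\qquad U=N_U,\qquad V_2=\rho_1(U)+N_2,\\&V_3=\rho_2(V_1)+\rho_3(V_2)+\rho_4(U)+N_3.\end{aligned}$$

Let $(i,j)=(1,3)$. The variable $V_3-\rho_2(V_1)$ is independent of $V_1$, so (T) holds. But (P) fails, because the latent parent $U$ of $V_3$ has an edge into its observed parent $V_2$.

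**Example 2 (linear: both directions fail).** Let all mechanisms be linear, and let $(i,j)=(1,2)$.

(a) Take the edges $V_1\to V_2$ and $V_1\to U\to V_2$. Then $V_2$ is a multiple of $V_1$ plus independent noise, so (T) holds. The edge $V_1\to U$ violates (A).

(b) Take the edges $V_1\to U_1\to V_2$, $V_1\leftarrow U_2\to V_2$ and $V_3\to V_2$. The only observed parent of $V_2$ is $V_3$, so (A) holds. But $U_2$ confounds $V_1$ and $V_2$, and (T) fails for generic noise by Theorem 3 below.

The published proof of (T) ⇒ (P) relies on the claim that conditioning on $R$ leaves the support of $(Y,X_W)$ unchanged. In fact, $R=r$ confines this vector to the hypersurface $y=\mathbb E[Y\mid X_W=w]+r$. The proof of the linear case is omitted there.

### 4.2 Identifiability in the presence of latent variables

Let $B$ consist of $j$ and all nodes with a directed path to $j$ that contains no node of $W$. Every parent of a node of $B$ lies in $B\cup W$. Substituting the structural equations into each other therefore gives $C^1$ functions $F_a$, determined by the mechanisms alone, with

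$$X_a=F_a(X_W,N_B),\qquad a\in B.$$

We call $F=F_j$ the *response*. It is *additive* if $F(w,n)=\phi(w)+\psi(n)$ for some $\phi,\psi$.

We call $W$ *unconfounded* if no node of $B$ is an ancestor of a node of $W$. In that case $X_W$ is a function of the noise terms outside $B$, so it is independent of $N_B$.

**Theorem 3.** *Fix the graph and the mechanisms. There is a closed, nowhere dense set $\mathcal E\subset\mathcal Q$ such that, in every regular and faithful model with $q\notin\mathcal E$, and for all $j$ and $W$,*

$$W\text{ passes}\iff W\text{ is unconfounded and the response is additive.}$$

*Moreover, a line segment in $\mathcal Q$ that is not contained in $\mathcal E$ meets it in finitely many points.*

The proof is in Appendix C.1, and its intuition is as follows. If $W$ passes, the conditional law of $Y$ has the same shape at every value of $X_W$. For generic noise, this must remain true under every change of the noise. Reweighting the noise of a confounder would alter the shape unevenly, so there is no confounder. Concentrating the noise on two points then shows that the response is additive.

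#### 4.2.1 Identifiability of directed edges

To obtain (P), we must exclude two situations. In Example 1, $f_j$ splits, so a confounded parent can be left out of $W$. In Example 2(a), $g_j$ is linear, so a mediator goes unnoticed, and this would persist for any $f_j$.

Call a $C^1$ function $h$ *properly nonlinear* if, for each coordinate $m$, there is a dense set of lines parallel to the $m$-th axis on which no directional derivative $c\cdot\nabla h$ with $c_m\neq0$ is constant.

**Assumption 1 (mechanism of the target).** The functions $f_j$ and $g_j$ are properly nonlinear, and $f_j$ is not a sum of two functions of disjoint, nonempty groups of its arguments.

For functions of one variable, this only says that they are not affine. In $r$ variables, it holds for almost every polynomial of any given degree above $r$ (Appendix D.2). The mechanisms of the other nodes are unrestricted.

**Corollary 4.** *Consider a regular and faithful model with $q\notin\mathcal E$, and let $V_i,V_j$ be adjacent.*

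1. *For all mechanisms, (T) implies that $V_i$ is an ancestor of $V_j$.*
2. *Under Assumption 1, (T) holds if and only if (P) holds.*
3. *If all mechanisms are linear, (T) holds if and only if some unconfounded set contains $i$.*

**The role of the exceptional set.** The published hypotheses do not imply $q\notin\mathcal E$. Without this condition, both the nonlinear equivalence and the conclusion about ancestors can fail.

**Example 3 (an undetected nonlinear mediator).** Let

$$V_1=N_1,\qquad U=V_1^3+N_U,\qquad V_2=V_1^3+\sin U+N_2.$$

Here $N_1,N_2$ are standard Gaussian, and $N_U$ is a standard Gaussian plus an independent uniform variable on $[-\pi,\pi]$. Given $V_1$, the variable $U$ is uniform modulo $2\pi$, so $\sin U$ is independent of $V_1$. For $(i,j)=(1,2)$, both (T) and Assumption 1 hold, while (P) fails.

**Example 4 (a reversed direction).** Let $G_1,G_2,G_3$ be independent gamma variables of unit scale and shapes $1,1,3/2$. Consider the linear chain

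$$V_1=\log G_1,\qquad U=V_1-\tfrac12\log(2G_2),\qquad V_2=U-\tfrac12\log(2G_3).$$

By the duplication formula, $G=2\sqrt{G_2G_3}$ satisfies $\mathbb E[G^s]=\Gamma(2+s)$, so it is gamma with shape $2$. We have $V_2=\log(G_1/G)$ and

$$V_1=-\log(1+e^{-V_2})+\log(G_1+G).$$

The sum and the ratio of independent gamma variables of equal scale are independent. Hence (T) holds for $(i,j)=(2,1)$, although $V_2$ is a descendant of $V_1$.

## 5 Conclusion

The published characterization of the score test does not hold as stated. For generic noise, the test detects exactly two things: absence of confounding and an additive response. This yields ancestors in general and direct causes under Assumption 1. We do not claim that Assumption 1 is the weakest possible, and an explicit description of the exceptional noise distributions remains open.

## Appendix A. Related works

**Causal discovery with the score.** The test is due to Montagna et al. (2023). Its latent variable version, condition (P) and Proposition 2 are due to Montagna et al. (2025).

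**Independent residuals with latent variables.** The closest statement to Theorem 3 is by Schultheiss and Bühlmann (2024). They treat residual independence as a proxy for an additive, unconfounded mechanism, up to pathological cases. Theorem 3 makes a statement of this kind precise. For a pair joined by hidden mediators, Meier et al. (2025) study when the response is additive and note that linear mediators preserve additivity, as in Example 2(a).

Maeda and Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) obtain converses from a residual faithfulness assumption, which we do not use. The separability behind Example 1 is the one exploited by Maeda and Shimizu (2021). Results on linear non-Gaussian models (Entner et al., 2012; Maeda and Shimizu, 2020) concern linear regression. The score test uses nonlinear regression, and Example 4 shows that this matters. That example splits the noise of a known reversible model (Zhang and Hyvärinen, 2009; Peters et al., 2014) across a mediator.

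**Genericity.** Lemma 5 adapts the method by which Boeken et al. (2024) show that faithfulness is typical: mix each factor of the density separately, and obtain a polynomial in the mixing weight. We have not found Lemma 6, or a refutation of the published statement, in the literature.

## Appendix B. Useful results

Fix $j$ and $W$. Let $\mathcal C_{j,W}$ be the set of $q\in\mathcal Q$ such that

$$\big|\mathbb E_q[e^{\mathrm isY}\mid X_W]\big|\ \text{ is almost surely constant, for each }s\in\mathbb R.\tag{2}$$

By Lemma 1, if $W$ passes under $q$, then $q\in\mathcal C_{j,W}$.

**Lemma 5 (rarely or always).** *The set $\mathcal C_{j,W}$ is closed, and it contains every segment that it meets in more than $4d$ points. In particular, it is nowhere dense or equal to $\mathcal Q$.*

*Proof.* Put $M_q(s,w)=\int e^{\mathrm isy}p_q(y,w)\,dy$. Then (2) says that, for each $s$ and almost all $(w,w')$,

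$$|M_q(s,w)|^2M_q(0,w')^2=|M_q(s,w')|^2M_q(0,w)^2.$$

By (1), the map $q\mapsto M_q(s,\cdot)$ is continuous into $L^1$. The identity therefore passes to limits, along subsequences that converge almost everywhere.

On a segment, (1) makes both sides polynomials of degree at most $4d$ in the parameter, which gives the second claim. If $\mathcal C_{j,W}$ has an interior point, it thus contains every segment from that point, and equals $\mathcal Q$. ∎

**Lemma 6 (reweighting one noise term).** *Suppose $\mathcal C_{j,W}=\mathcal Q$. Then, under every $q$ and for every node $l$,*

$$N_l\perp\!\!\!\perp X_W\qquad\text{or}\qquad N_l\perp\!\!\!\perp Y\mid X_W.$$

*Proof.* Let $b$ be a bounded real function with $\mathbb E[b(N_l)]=0$. Fix $s$, and put

$$\alpha=\mathbb E[e^{\mathrm isY}\mid X_W],\quad\beta=\mathbb E[b(N_l)e^{\mathrm isY}\mid X_W],\quad\gamma=\mathbb E[b(N_l)\mid X_W].$$

For small $|t|$, replace $q_l$ by the positive density $(1+tb)q_l$. By Bayes' rule, the conditional expectation in (2) becomes $(\alpha+t\beta)/(1+t\gamma)$. Let $(\alpha',\beta',\gamma')$ be an independent copy of $(\alpha,\beta,\gamma)$. Then (2) gives

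$$|u\alpha+t\beta|^2(u+t\gamma')^2=|u\alpha'+t\beta'|^2(u+t\gamma)^2$$

almost surely, for $u=1$ and five small values of $t$. Both sides are homogeneous quartics, so almost surely they agree for all real $(u,t)$. Taking $(u,t)=(\gamma,-1)$ yields

$$|\gamma\alpha-\beta|^2(\gamma-\gamma')^2=0\quad\text{almost surely.}$$

If $\beta\ne\gamma\alpha$ with positive probability, Fubini's theorem makes $\gamma'$ almost surely constant, and this constant is its mean $0$. So either $\gamma=0$ almost surely, or $\beta=\gamma\alpha$ almost surely for each $s$.

Each alternative defines a linear subspace of the functions $b$. A vector space is not a union of two proper subspaces, so one alternative holds for all $b$. The first gives $N_l\perp\!\!\!\perp X_W$. The second gives $N_l\perp\!\!\!\perp Y\mid X_W$, by uniqueness of Fourier transforms. ∎

## Appendix C. Proofs of theoretical results

### C.1 Proof of Theorem 3

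Let $\mathcal E$ be the union of those of the finitely many sets $\mathcal C_{j,W}$ that differ from $\mathcal Q$. Lemma 5 gives its stated properties.

*Backward direction.* We have $Y=\phi(X_W)+\psi(N_B)$ with $N_B$ independent of $X_W$. Lemma 1 applies.

*Forward direction.* Suppose $W$ passes. Then $q\in\mathcal C_{j,W}\setminus\mathcal E$, so $\mathcal C_{j,W}=\mathcal Q$.

*The set $W$ is unconfounded.* Otherwise, let $l$ be the smallest node of $B$ that is an ancestor of some $k\in W$. By minimality, all parents of $l$ lie in $W$. Lemma 6 then gives

$$X_l\perp\!\!\!\perp X_k\mid X_{\mathrm{pa}(l)}\qquad\text{or}\qquad X_l\perp\!\!\!\perp Y\mid X_W.$$

The first contradicts faithfulness, since a directed path from $l$ to $k$ avoids $\mathrm{pa}(l)$. For $l\ne j$ so does the second, since some directed path from $l$ to $j$ avoids $W$. For $l=j$ the second makes $Y$ a function of $X_W$, which is impossible because they have a joint density.

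*The response is additive.* Now $N_B$ is independent of $X_W$ for every choice of noise densities. By (2) and continuity, $|\mathbb E[e^{\mathrm isF(w,N_B)}]|$ is constant in $w$ for every such choice.

Let $n,n'$ differ in one coordinate. The uniform law on $\{n,n'\}$ is a product law, so it is a weak limit of products of positive densities. In the limit, with $\Delta(w)=F(w,n)-F(w,n')$,

$$|\cos(s\Delta(w)/2)|\ \text{ is constant in }w,\text{ for each }s.$$

Hence $|\Delta|$ is constant, and by continuity so is $\Delta$. Changing one coordinate at a time shows that $F(w,n)-F(w,0)$ does not depend on $w$. ∎

### C.2 Proof of Corollary 4

*Part 1.* Let $W\ni i$ pass. By Theorem 3, $N_B$ is independent of $X_W$. If $F$ did not depend on $w_i$, we would have $Y\perp\!\!\!\perp V_i\mid X_{W\setminus\{i\}}$, contradicting adjacency and faithfulness. So $F$ depends on $w_i$. Thus $i$ is a parent of a node of $B$, and hence an ancestor of $j$.

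*Part 2.* The backward direction is Proposition 2. For the forward direction, let $W\ni i$ pass, so that $W$ is unconfounded and $F$ is additive. Put $P=\mathrm{pa}(j)\cap W$ and $D=\mathrm{pa}(j)\setminus W$. Note that $h_j=f_j+g_j$ is properly nonlinear, because the gradient of each summand is constant when an argument of the other varies.

We claim that $F_D=(F_a)_{a\in D}$ does not depend on $w$. The map $(w,n)\mapsto x=(w,(F_a(w,n))_{a\in B})$ is a bijection onto $\mathbb R^{W\cup B}$, with inverse $n_a=x_a-h_a(x_{\mathrm{pa}(a)})$. Fix $k\in W$ and write $c_a=\partial x_a/\partial w_k$ as a function of $x$. By the chain rule,

$$c_a=\mathbf 1_{a=k}\quad(a\in W),\qquad c_a=\sum_{e\in\mathrm{pa}(a)}c_e\,\partial_eh_a\quad(a\in B).$$

So $c_a$ is continuous and depends only on coordinates before $a$. By additivity, $c_j$ depends only on $x_W$.

Suppose some $m\in D$ has $c_m\not\equiv0$, and take the largest. Then neither $c_j$ nor the vector $c=(c_e)_{e\in\mathrm{pa}(j)}$ depends on $x_m$. Thus $c\cdot\nabla h_j=c_j$ is constant on every line in direction $x_m$ through the nonempty open set $\{c_m\ne0\}$. This contradicts proper nonlinearity and proves the claim.

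We now have

$$F(w,n)=h_j\big(w_P,F_D(n)\big)+n_j.$$

Since $F$ depends on $w_i$, we get $i\in P$. Since $F_D$ maps onto $\mathbb R^D$, additivity shows that $h_j(w_P,x_D)-h_j(0,x_D)$ does not depend on $x_D$. So $f_j$ splits between $P$ and $\mathrm{PA}_j\setminus P$, and Assumption 1 forces $P=\mathrm{PA}_j$. Then $U^j=F_D(N_B)$ is independent of $V_{\mathrm{PA}_j}$, and faithfulness gives (P).

*Part 3.* A linear response is additive, so this is Theorem 3. ∎

## Appendix D. Miscellanea

### D.1 The examples satisfy the published hypotheses

**Regularity.** In every example, the noise densities are positive Schwartz functions. The mechanisms are smooth and grow at most polynomially, as do their derivatives. So the joint density (1) and its marginals are positive Schwartz functions, and the model is regular. No score $\partial_y\log p$ is constant in $y$, since $p$ is integrable. Gaussian noise occurs only in Examples 1 and 3, where no mechanism is linear in any argument.

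**Parameters and faithfulness.** We use two published facts:

- Every DAG has a faithful linear Gaussian model (Spirtes et al., 2000, Theorem 3.2). After rescaling, its noise is standard.
- Conditional independence is preserved under limits in total variation (Lauritzen, 2024).

Hence every model on the same graph that is close enough to that Gaussian model in total variation is faithful.

In Example 1, take the coefficients $a_k$ of such a model and a small $\epsilon\ne0$. Scheffé's lemma gives the required closeness.

In Example 2, take such coefficients too. Let each noise density be a finite mixture of at least two Gaussians with a common variance and distinct means. These tuples are dense in $\mathcal Q$, so we can choose one outside $\mathcal E$ and close to the standard Gaussian tuple. In Example 2(b), every $W\ni1$ is confounded by $U_2$, so (T) fails.

In Example 3, all pairs are dependent, because $\mathbb E[U\mid V_1]=\mathbb E[V_2\mid V_1]=V_1^3$ and $\operatorname{Cov}(V_2,\sin U)=1/2$. Let $\nu$ be the log-density of $N_U$. That density is proportional to $\Phi(n+\pi)-\Phi(n-\pi)$, with $\Phi$ the Gaussian distribution function. So $\nu$ is even and $\nu''(0)\ne0$. The three mixed partial derivatives of $\log p$ are

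$$3v_1^2,\qquad\cos u,\qquad-3v_1^2\big(\nu''(u-v_1^3)+\cos u\big).$$

None vanishes identically; for the last, take $u=v_1^3=\pi/2$. So each pair is also dependent given the third variable.

In Example 4, all covariances are positive, and the mixed partial derivative of $\log p$ along each edge is nonzero. The only independence is therefore $V_1\perp\!\!\!\perp V_2\mid U$.

**Restricted additive noise.** Consider an edge. Condition on a set of non-descendants of the child that contains its other parents and excludes both endpoints. Let $f(x)$ be the mechanism as a function of the remaining parent, $\xi(x)$ the conditional log-density of that parent, and $\nu(n)$ the log-density of the child's noise.

The model is *restricted* (Peters et al., 2014, Condition 19 and Definition 27) if, for every such edge and set, and for some value of the conditioning variables, the equation

$$\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)+\frac{\nu'''\nu'f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'}-2\nu''f''f'+\nu'f'''\tag{3}$$

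does not hold identically on $\{(x,n):f'(x)\nu''(n)\ne0\}$. Four checks cover all our edges.

*Standard Gaussian noise.* The right side of (3) is affine in $n$ with slope $(f'')^2/f'-f'''$, while the left side does not involve $n$. The slope is $\epsilon$ for $\rho_k$ at $0$, it is $6$ for $x^3$, and it is $1$ for $\sin x$ at $0$. This covers Example 1 and the edges into $V_2$ in Example 3.

*The edge $V_1\to U$ in Example 3.* At $n=0$, equation (3) reads $0=-2/x-36\nu''(0)x^3$. This is not an identity.

*Example 2.* For a linear mechanism with slope $a\neq0$, equation (3) reads $\xi'''=-a\xi''\nu'''/\nu''$. Since $\xi''\not\equiv0$, it forces $\nu'''/\nu''$ to be constant where $\nu''\ne0$.

For our mixtures with component variance $\sigma^2$, the function $\sigma^4\nu''+\sigma^2$ is the posterior variance of the component mean. So $\nu''>-\sigma^{-2}$ everywhere, and $\nu''\to-\sigma^{-2}$ as $n\to\infty$. No function $Ce^{\kappa n}$ on a half-line behaves this way.

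*Example 4.* On both edges $a=1$ and $\nu'''/\nu''=-2$, so (3) reads $\xi'''=2\xi''$. The ratio $\xi'''/\xi''$ equals $1$ for $V_1$, and $-2$ for $U$ given $V_1$. For the marginal law of $U$, the equation would give $\xi(x)=C_0+C_1x-C_2e^{2x}$ with $C_1,C_2>0$. Then $\mathbb E[e^{2U}]$ would be finite. But $e^{2U}=G_1^2/(2G_2)$ has infinite mean.

### D.2 Assumption 1 holds for almost every polynomial

Let $h$ range over the polynomials in $r$ variables of a given degree above $r$, and fix a coordinate $m$. If $c\ne0$ and $c\cdot\nabla h$ is constant on a line in direction $x_m$, then $\det(\partial_m^e\partial_ah)_{e,a=1}^r$ vanishes on that line.

The value of this determinant at the origin is a polynomial in the coefficients of $h$. It is nonzero for

$$h=x_m^{r+1}+\sum_{e=1}^{r-1}x_{a_e}x_m^e,$$

where the $a_e$ list the other coordinates. So for almost every $h$ the determinant is a nonzero polynomial in $x$, and hence is nonzero on a dense set. This gives proper nonlinearity. Finally, almost every $h$ contains all monomials $x_ax_b$, and then it does not split.
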